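# Congestion Management with Unknown Delay Sensitivity: The Exact Minimax Loss and When the Fixed-Budget Rebate Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewards for reducing peak-time demand must be set without knowing what users want. Loiseau, Schwartz, Musacchio, Amin and Sastry compared a fixed-budget rebate with time-of-day pricing under small errors in the cost of shifting demand, with the disutility of congestion known. We determine what any mechanism can achieve in their non-atomic model when the costs are unknown and the congestion function is only known to lie in a given class of concave functions. For every class, we give a formula for the smallest additive welfare loss that a deterministic mechanism can guarantee at all its equilibria. The lower bound allows arbitrary messages, quotas, taxes and unlimited spending. Suppose that this loss is positive and finite and that the class contains arbitrarily flat functions. Then the fixed-budget rebate attains the bound, with a budget equal to the loss. The best time-of-day price then loses at least $48-32\sqrt2\approx2.745$ times as much, and this factor is sharp. If the provider knows only that the congestion cost is at most 1, the minimax loss is $1/4$. If it also knows that disutility is proportional to the delay of a processor-sharing queue of unknown capacity, the loss is $(5\sqrt5-11)/2\approx0.09$. In these two cases, adaptive experiments that post a common unit reward and observe only demands do not lower the loss.

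## I. Introduction

An Internet Service Provider (ISP) can relieve peak-time congestion by paying its users to consume less at the peak. The right payment depends on how costly this is for them and on how much they mind congestion. The ISP observes neither directly. It sees only their demand, which reflects both.

Loiseau, Schwartz, Musacchio, Amin and Sastry [1] studied two such payments. Time-of-day pricing pays a constant reward per unit of demand reduction. The fixed-budget rebate divides a given sum among the users in proportion to their reductions. They proved that the rebate is the more robust of the two under small perturbations of the cost of shifting, provided that a condition on the slopes of the rewards holds. Their analysis leaves open whether a third mechanism could be much more robust than both.

If the congestion function is known, the answer is classical: paying the marginal externality is optimal whatever the costs. A limit on robustness appears once that function is uncertain too. In this paper, the ISP knows nothing about the costs and knows only a class $\mathcal H$ containing the congestion function. We judge a deterministic mechanism by its largest additive welfare loss, over all populations and all equilibria. We prove the following.

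- **(i)** For every class $\mathcal H$, the minimax loss is an explicit quantity $V$. Messages, nonlinear prices, quotas and penalties cannot beat it. When $0<V<\infty$, it is attained by a unit reward that depends only on aggregate demand (Theorem 1).
- **(ii)** If, moreover, $\mathcal H$ contains arbitrarily flat functions, this optimal reward is exactly the fixed-budget rebate with budget $V$. If the congestion function is known up to a multiplier in $[\sigma,1]$, the rebate is optimal up to a factor $1+O(\sigma\log(1/\sigma))$ as $\sigma\to0$ (Theorem 2).
- **(iii)** For classes with arbitrarily flat functions, every time-of-day price loses at least $(48-32\sqrt2)V$. The constant is sharp, and the ratio can be arbitrarily large (Theorem 3).
- **(iv)** For classes closed under scaling down, an ISP that tries unit rewards adaptively and observes only demands still loses at least $0.42V$ per day, over any horizon. In our two main examples it loses at least $V$ (Theorem 4).

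The lower bound imposes no budget on the ISP, so the fixed budget in (ii) is a conclusion. The total payout is what society stands to lose if congestion turns out to be harmless. Among unit rewards that cap this risk, the rebate gives the strongest incentive.

Sec. II reviews earlier work and Sec. III sets up the model. Sec. IV states the results, and Sec. V discusses their scope. All proofs are in the Appendices.

## II. Related work

The rebate of [1] derives from Morgan's fixed-prize lottery for public goods [2]. With a known congestion function, the Pigouvian reward [3] can be computed from the current load alone, an idea developed for networks by Sandholm [4]. Babaioff, Mundel and Nisan [5] give tight price-of-anarchy bounds for load-dependent taxes when private costs are unknown and the externality is known but not convex. Ferguson, Brown and Marden [6] compare bounded subsidies and tolls, again with known latencies. In our setting the congestion cost is convex but unknown, and the lower bound covers mechanisms that are not taxes or subsidies.

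Uncertainty about both costs and benefits goes back to Weitzman, who compared prices with quantities [7] and derived optimal mixtures of them [8] in Bayesian quadratic models. Kang [9] maximizes worst-case welfare over nonlinear price schedules when the distribution of preferences and the mean externality are known. He obtains quantity controls or uniform subsidies. We assume neither piece of knowledge, minimize the worst-case loss, and obtain a reward that falls with the aggregate.

The closest work in method is that of Guo and Shmaya [10] on minimax-regret regulation of a monopolist. They balance overproduction against underproduction, observe that regret is at least the largest subsidy offered, and cap the total subsidy. We use the same balance. Their model has one strategic firm and no externality, whereas ours has a continuum of users whose messages a mechanism may compare. Our Lemma 1 is an instance of Maskin's monotonicity argument [11], and the upper bound in Lemma 2 is a variational-inequality argument in the manner of [12].

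Barman, Bhaskar and Swamy [13] construct two routing games that have different optimal tolls but the same equilibrium under every toll. Theorem 4 uses their idea and adds a bound on the resulting loss. To our knowledge, neither the formula for $V$ nor the minimax optimality of the rebate under an unknown congestion function has appeared before.

## III. Model

### A. User utility

We use the reduced model of [1, Sec. III-C], in units where the mass of users and each user's maximum peak demand equal 1. User $i\in[0,1]$ reduces his peak demand by $x_i\in[0,1]$, and the aggregate reduction is $G=\int x_i\,di$. If he receives a transfer $t_i$, his utility is, up to a constant,
$$u_i=(1-x_i)h(G)-c_i(x_i)+t_i. \tag{1}$$
Here $-h(G)$ is the disutility of congestion per unit of peak demand, and $c_i$ is the cost of shifting. We assume:

**(A1)** $h:[0,1]\to(-\infty,0]$ is continuous, nondecreasing and concave.

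**(A2)** Each $c_i$ is continuously differentiable and strictly convex. The costs are measurable in $i$, and $\sup_{i,x}|c_i'(x)|<\infty$.

Additive constants in $c_i$ play no role, so we write costs up to a constant and take $c_i(0)=0$. The welfare of an allocation $x$ is
$$W(x)=\int\big[(1-x_i)h(G)-c_i(x_i)\big]\,di. \tag{2}$$
As in [1], transfers are recovered through the subscription price and do not enter (2). We assume that all users keep their subscriptions. The *loss* of $x$ is $\sup_{x'}W(x')-W(x)$.

### B. Imperfect information

The ISP knows a nonempty class $\mathcal H$ of functions satisfying (A1). An *environment* consists of some $h\in\mathcal H$ and any costs satisfying (A2). Since $\mathcal H$ is arbitrary, it may consist only of smooth, strictly concave functions, as [1] requires. Several results use the following condition, which says that congestion may be nearly harmless:

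**(C)** $\displaystyle\inf_{h\in\mathcal H}\big(h(1)-h(0)\big)=0$.

In the examples below, the unit of money is the ISP's upper bound on $-h(0)$, the total congestion cost when nobody reduces demand.

**Example 1** (Bounded congestion cost). The class contains every $h$ satisfying (A1) with $h(0)\ge-1$.

**Example 2** (Processor sharing). The capacity is $1+\eta$ times the maximum demand, so the delay is proportional to $1/(\eta+G)$. Disutility is proportional to delay, and both the capacity and the value of time are unknown:
$$h(G)=-\frac{s\eta}{\eta+G},\qquad 0<s\le1,\quad \eta>0.$$

**Example 3** (Affine congestion). Here $h(G)=s(G-1)$ with $s\in[\sigma,1]$, for a given $\sigma\in[0,1)$.

Condition (C) holds in Examples 1 and 2, and in Example 3 when $\sigma=0$.

### C. Incentive mechanisms

A *mechanism* specifies a message space and a set of admissible message profiles, closed under changing one user's message. To each profile $\omega$ it assigns a measurable allocation $x(\omega)$ and transfers $t_i(\omega)\in\mathbb R\cup\{+\infty\}$. The only requirement is that users be non-atomic: changing one user's message does not change the aggregate $G(\omega)$.

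A mechanism may depend on $\mathcal H$. It need not be anonymous, continuous, voluntary or limited in spending. Its allocation is deterministic, but lottery payments are covered by taking $t_i$ to be their expectation.

An *equilibrium* is a profile at which no user can raise (1) by changing his message. The *worst-case loss* of a mechanism is the supremum of the loss over all environments and all their equilibria. It is $+\infty$ if some environment has no equilibrium.

A *closed-loop rule* is a continuous nonincreasing function $r:[0,1]\to\mathbb R\cup\{+\infty\}$ that is finite on $(0,1]$. It defines the mechanism in which each user chooses $x_i$ and receives $r(G)x_i$, with $\infty\cdot0=0$. The two mechanisms of [1] are
$$r(G)=R/G\quad\text{[fixed-budget rebate]},\qquad r(G)\equiv r\quad\text{[time-of-day pricing]},$$
where $R=0$ means that no reward is paid. Under a closed-loop rule, every environment has a unique equilibrium (Lemma 2).

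## IV. Analysis

For $G'\ne G$, let
$$m_h(G,G')=(1-G')\,\frac{h(G')-h(G)}{G'-G}. \tag{3}$$
This is a finite-difference version of the Pigouvian reward $(1-G)h'(G)$. By (A1), it is nonnegative and nonincreasing in $G$.

### A. Lower bound for all mechanisms

Define
$$V=\sup\ \frac{(G_+-G_0)(G_0-G_-)}{G_+-G_-}\,\Big[m_{h_+}(G_0,G_+)-m_{h_-}(G_0,G_-)\Big], \tag{4}$$
where the supremum is over $h_-,h_+\in\mathcal H$ and $0\le G_-<G_0<G_+\le1$. Letting $G_+\downarrow G_0$ shows that $V\ge0$. Our main result is that $V$ is the minimax loss.

**Theorem 1.** *For every class $\mathcal H$:*

*(i) Every mechanism has worst-case loss at least $V$.*

*(ii) For every real $v>0$ with $v\ge V$, the function*
$$r_v(G)=\inf_{h\in\mathcal H,\ 0\le G'<G}\Big\{m_h(G,G')+\frac{v}{G-G'}\Big\},\qquad r_v(0)=+\infty, \tag{5}$$
*is a closed-loop rule with worst-case loss at most $v$.*

The idea is that a user's choice depends on $c_i'(x)+h(G)$ and not on its two terms separately. He cannot move $G$, so the slope of $h$ does not affect him either. The same messages therefore form an equilibrium for a population that needs more decongestion and for one that needs less. Formula (4) is the largest loss that can be forced on one of the two.

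If $\mathcal H$ is a single function, the bracket in (4) is nonpositive and $V=0$, as Pigouvian pricing shows.

The guarantee in (ii) holds beyond the model of [1]. It applies to every equilibrium even if costs are not convex and each user has his own function $h_i\in\mathcal H$ (see Lemma 2). The lower bound needs only identical users with quadratic costs.

### B. Optimality of the fixed-budget rebate

For $0<G<G'\le1$, let
$$f_h(G,G')=\frac{G}{G'}\,(1-G')\big(h(G')-h(G)\big),\qquad \Lambda=\sup_{h\in\mathcal H}\ \sup_{G<G'}f_h(G,G'). \tag{6}$$

**Theorem 2.** *Suppose that $0<\Lambda<\infty$.*

*(i) The fixed-budget rebate has worst-case loss exactly $R$ if $R\ge\Lambda$, and at least $\Lambda$ if $R<\Lambda$.*

*(ii) If (C) holds, then $V=\Lambda$ and $r_V(G)=\Lambda/G$. Hence the rebate with budget $\Lambda$ is minimax optimal among all mechanisms.*

*(iii) If $\mathcal H=\{sh:\sigma\le s\le1\}$ for one function $h$ and some $\sigma\in(0,1]$, then for every integer $k\ge1$,*
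$$\big(1-2^{-k}-2k\sigma\big)\Lambda\ \le\ V\ \le\ (1-\sigma)\Lambda .$$

Under (C), the proof gives $V=\Lambda$ also when $\Lambda$ is $0$ or $\infty$. Part (iii) shows that the optimality of the rebate degrades gradually when (C) fails. For instance, if the value of time is known within a factor of 100, then $k=6$ shows that no mechanism improves on the rebate by more than 14%, whatever the shape of $h$.

The next proposition evaluates the examples.

**Proposition 1.**

*(i) In Example 1, $V=\Lambda=1/4$. Every closed-loop rule that attains this value satisfies $\frac14-G\le G\,r(G)\le\frac14$ for $0<G\le\frac12$.*

*(ii) The value remains $1/4$ if Example 1 is restricted to functions $h=-\phi\circ\delta$, where $\phi$ is an unknown convex nondecreasing disutility and $\delta$ is a known, continuously differentiable, convex and strictly decreasing delay curve.*

*(iii) In Example 2, $V=\Lambda=(5\sqrt5-11)/2$, the inverse fifth power of the golden ratio.*

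*(iv) In Example 3, $\Lambda=1/16$ and $V=(1-\sigma)^2/16$.*

By (i), every optimal closed-loop rule pays a nearly fixed total when the aggregate reduction is small. By (ii), perfect knowledge of the queue does not help an ISP that does not know how users value delay.

Part (iv) shows how the rebate can be improved when the ISP knows more. For $\sigma>0$, the optimal rule (5) is
$$r_V(G)=\begin{cases}\sigma+V/G, & G\le\sqrt{V/\sigma},\\[2pt] \sigma(1-G)+2\sqrt{\sigma V}, & \text{otherwise.}\end{cases}$$
Its first branch adds a time-of-day price to a fixed-budget rebate. As $\sigma\to1$, the rule tends to the Pigouvian reward $1-G$ on $(0,1]$.

### C. Comparison with time-of-day pricing

**Theorem 3.** *Suppose that (C) holds. The smallest worst-case loss of a time-of-day price is*
$$T=\sup_{h\in\mathcal H}\ \sup_{0\le g\le1}\ \frac{1-g}{1+g}\,\big(h(g)-h(0)\big),$$
*and $T\ge(48-32\sqrt2)\,V$. Equality holds in Example 3 with $\sigma=0$. The ratio $T/V$ is unbounded over classes satisfying (C).*

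The local comparison in [1, Theorem 3] can favor time-of-day pricing when $h$ is nearly affine. Under (C), the worst-case comparison needs no curvature condition, and the rebate wins by a factor of 2.745 even for affine $h$. The two results are consistent, since [1] keeps $h$ fixed and perturbs the costs slightly. Table I collects the values.

**Table I.** Worst-case loss, with each mechanism at its best parameter.

| Class | No incentive | Time-of-day pricing | Fixed-budget rebate | Best mechanism |
|---|---|---|---|---|
| Example 1 | $1$ | $1$ | $1/4$ | $1/4$ |
| Example 2 | $1$ | $1$ | $0.0902$ | $0.0902$ |
| Example 3, $\sigma=0$ | $1/4$ | $0.1716$ | $1/16$ | $1/16$ |

### D. Repeated experiments

An ISP might hope to learn its way past the lower bound. Let the environment stay fixed for $K$ days. Each day, a *policy* posts a closed-loop rule and the users play that day's equilibrium. The policy may randomize and may depend on all earlier rules and all earlier individual demands.

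**Theorem 4.** *Suppose that $0<\Lambda<\infty$ and that $sh\in\mathcal H$ whenever $h\in\mathcal H$ and $0<s\le1$. For every $K$ and every policy, the supremum over environments of the expected average daily loss is at least*
$$\big(1-2\ln\tfrac43\big)\Lambda>0.42\,\Lambda .$$
*In Examples 1 and 2, it is at least $\Lambda$.*

These classes satisfy (C), so $\Lambda=V$. In Examples 1 and 2, posting the same rebate every day is therefore minimax optimal among all policies. The reason is that demand can respond slowly to a reward either because congestion eases or because marginal costs rise. No common unit reward separates the two explanations.

## V. Concluding remarks

We have found the exact limit of robustness in the model of [1] when both components of user preferences are uncertain. The fixed-budget rebate reaches this limit whenever the ISP cannot rule out that congestion is harmless. Formula (6) then gives both its budget and its guarantee.

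The lower bounds have a definite scope. Theorem 1 concerns non-atomic users, deterministic allocations, additive loss and the worst equilibrium. It does not cover mechanisms that make individual users pivotal, or that randomize the load and elicit preferences conditional on it. Theorem 4 does not cover offering different rewards to different users, or measuring the disutility itself, which [13] shows to be useful in routing games. An ISP that wants a better guarantee needs either tools of this kind or more prior knowledge. For general classes, we do not know the best constant in Theorem 4.

## Appendix A. Properties of equilibria

Define
$$\Delta_h(G,G',b)=(1-G')\big(h(G')-h(G)\big)-b\,(G'-G).$$
For $G'\ne G$, this equals $(G'-G)\big(m_h(G,G')-b\big)$. For $a\in\mathbb R$ and $\epsilon>0$, let $E(h,a,\epsilon)$ be the environment with congestion function $h$ in which every user has cost $ax+\epsilon x^2$.

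**Lemma 1.** *Let $\omega$ be an equilibrium of a mechanism in $E(h,a,\epsilon)$. Put $G=G(\omega)$ and $b=a+h(G)$. For every $\tilde h\in\mathcal H$, the profile $\omega$ is also an equilibrium in $E(\tilde h,\,b-\tilde h(G),\,\epsilon)$. Its loss there is at least $\Delta_{\tilde h}(G,G',b)-\epsilon$ for every $G'\in[0,1]$.*

*Proof.* A unilateral deviation leaves $G$ unchanged. At this aggregate, a user's utility for $(x,t)$ is $t-bx-\epsilon x^2$ plus a constant, in both environments. So $\omega$ remains an equilibrium.

Let $\tilde a=b-\tilde h(G)$. In the second environment, the welfare of $x(\omega)$ is at most $(1-G)\tilde h(G)-\tilde aG$. The welfare of the constant allocation $G'$ is at least $(1-G')\tilde h(G')-\tilde aG'-\epsilon$. The difference is $\Delta_{\tilde h}(G,G',b)-\epsilon$. ∎

**Lemma 2.** *Under a closed-loop rule $r$, every environment has a unique equilibrium, and the worst-case loss equals*
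$$\sup\big\{\Delta_h(G,G',r(G)):\ h\in\mathcal H,\ \ G,G'\in[0,1],\ \ r(G)<\infty\big\}. \tag{7}$$
*This quantity also bounds the loss at any equilibrium with arbitrary costs and user-dependent functions $h_i\in\mathcal H$, provided that the welfare integrals are defined and finite.*

*Proof.* Existence and uniqueness follow as in [1, Theorem 1]. When $r(G)<\infty$, user $i$ has a unique best response $\xi_i(G)$, which maximizes $(r(G)-h(G))x-c_i(x)$. It is continuous and nonincreasing in $G$, and so is $\int\xi_i(G)\,di$, by dominated convergence. If $r(0)=\infty$, then $G=0$ is not an equilibrium, and (A2) gives $\xi_i(G)=1$ for all $i$ when $G$ is small. In either case, $\int\xi_i(G)\,di=G$ has exactly one solution.

For the upper bound, let $x$ be an equilibrium with aggregate $G$, and put $b=r(G)$. For any allocation $x'$ with aggregate $G'$,
$$(1-x_i)h_i(G)+bx_i-c_i(x_i)\ \ge\ (1-x_i')h_i(G)+bx_i'-c_i(x_i').$$
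Integrating over $i$ gives
$$W(x')-W(x)\le\int(1-x_i')\big(h_i(G')-h_i(G)\big)\,di-b(G'-G)\le\sup_{h\in\mathcal H}\Delta_h(G,G',b).$$

For the lower bound, fix $h$, $G$ and $G'$ as in (7), and put $a=r(G)-h(G)-2\epsilon G$. The constant allocation $G$ satisfies every user's first-order condition in $E(h,a,\epsilon)$, so it is an equilibrium. By Lemma 1, its loss is at least
$$\Delta_h\big(G,G',r(G)-2\epsilon G\big)-\epsilon\ \ge\ \Delta_h\big(G,G',r(G)\big)-3\epsilon .$$
Now let $\epsilon\to0$. ∎

## Appendix B. Proof of Theorem 1

For $h_\pm$ and $G_-<G_0<G_+$ as in (4), write $m_\pm=m_{h_\pm}(G_0,G_\pm)$. The expression in (4) is at most $v$ if and only if
$$m_+-\frac{v}{G_+-G_0}\ \le\ m_-+\frac{v}{G_0-G_-}, \tag{8}$$
and it equals $v$ exactly when (8) is an equality.

*Part (i).* We may assume that $V>0$. Choose $h_\pm,G_-,G_0,G_+$ for which the expression in (4) has a value $v>0$, and let $b_0$ be the common value of the two sides of (8). Then
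$$(G_+-G_0)(m_+-b_0)=v=(G_0-G_-)(b_0-m_-).$$

Fix a mechanism and $\epsilon>0$. If it has no equilibrium in $E(h_+,\,b_0-h_+(G_0),\,\epsilon)$, its worst-case loss is infinite. Otherwise, take an equilibrium and let $G$ be its aggregate. The number $b$ of Lemma 1 is
$$b=b_0+h_+(G)-h_+(G_0).$$

*Case 1: $G\le G_0$.* Then $b\le b_0$ and $m_{h_+}(G,G_+)\ge m_+$. Hence
$$\Delta_{h_+}(G,G_+,b)=(G_+-G)\big(m_{h_+}(G,G_+)-b\big)\ge(G_+-G_0)(m_+-b_0)=v.$$

*Case 2: $G>G_0$.* Then $b\ge b_0$ and $m_{h_-}(G,G_-)\le m_-$. Hence
$$\Delta_{h_-}(G,G_-,b)=(G-G_-)\big(b-m_{h_-}(G,G_-)\big)\ge(G_0-G_-)(b_0-m_-)=v.$$

Apply Lemma 1 with $\tilde h=h_+$ in Case 1 and $\tilde h=h_-$ in Case 2. It gives an environment and an equilibrium with loss at least $v-\epsilon$. Letting $\epsilon\to0$ and $v\to V$ proves (i).

*Part (ii).* We first check that $r_v$ is a closed-loop rule. We have $1/r_v=\sup_{h,G'}\psi_{h,G'}$, where $\psi_{h,G'}(G)=0$ for $G\le G'$ and
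$$\psi_{h,G'}(G)=\frac{G-G'}{v+(1-G')\big(h(G)-h(G')\big)}\qquad\text{for }G>G'.$$
Each $\psi_{h,G'}$ is nondecreasing, because $m_h(G,G')+v/(G-G')$ is nonincreasing in $G$. It is also $(1/v)$-Lipschitz, because its denominator is nondecreasing and at least $v$. So $1/r_v$ is continuous and nondecreasing, vanishes at 0, and is positive on $(0,1]$, as required.

We now bound (7). Let $G>0$ and $h\in\mathcal H$.

- If $G'<G$, then (5) gives $r_v(G)\le m_h(G,G')+v/(G-G')$.
- If $G'>G$, then (8) holds with $(h_+,G_0,G_+)=(h,G,G')$ and every $(h_-,G_-)$, since $v\ge V$. Taking the infimum over $(h_-,G_-)$ gives $r_v(G)\ge m_h(G,G')-v/(G'-G)$.

In both cases $\Delta_h(G,G',r_v(G))\le v$, and $\Delta_h=0$ when $G'=G$. Lemma 2 concludes the proof. ∎

## Appendix C. Proof of Theorem 2

From here on, $\lambda=G/G'$ whenever $0<G<G'$. For a nonconstant $h$, let $\Lambda_h=\sup f_h>0$.

**Lemma 3.** *Let $h$ be nonconstant. The supremum $\Lambda_h$ is attained, and every maximizer $(G,G')$ satisfies $\lambda\le1/2$ and $G\le\lambda^2$. Moreover,*
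$$h(g)-h(g/2)\le\frac{2\Lambda_h}{1-g}\qquad(0<g<1). \tag{9}$$

*Proof.* Since $0\le f_h\le h(G')-h(0)$, the function $f_h$ extends continuously to the triangle $0\le G\le G'\le1$, with value 0 on the boundary. So it has an interior maximizer. Write
$$f_h(G,G')=G\Big(1-\frac G{G'}\Big)(1-G')\cdot\frac{h(G')-h(G)}{G'-G}.$$
The last factor is positive at a maximizer and is nonincreasing in each argument. If $G>G'/2$, replacing $G$ by $G'/2$ strictly increases $G(1-G/G')$. If $G'>\sqrt G$, replacing $G'$ by $\sqrt G$ strictly increases $(1-G/G')(1-G')$. Hence $\lambda\le1/2$ and $G'^2\le G=\lambda G'$. The latter gives $G'\le\lambda$, so $G\le\lambda^2$. Finally, (9) is the inequality $f_h(g/2,g)\le\Lambda_h$. ∎

*Part (i).* We evaluate (7). For $G'\le G$, we have $\Delta_h(G,G',R/G)\le R$. Also,
$$\Delta_h(G,0,R/G)=R-\big(h(G)-h(0)\big)\to R\qquad\text{as }G\to0.$$
For $G'>G>0$,
$$\Delta_h(G,G',R/G)=R+\frac{f_h(G,G')-R}{\lambda}.$$
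If $R\ge\Lambda$, this is at most $R$, so the worst-case loss is $R$. If $R<\Lambda$, it is at least $f_h(G,G')$ whenever $f_h(G,G')>R$, so the worst-case loss is at least $\Lambda$.

*Part (ii).* In (4), we have $m_-\ge0$, and the prefactor is largest at $G_-=0$, where it equals $(G_+-G_0)G_0/G_+$. This value times $m_+$ is $f_{h_+}(G_0,G_+)$. Thus $V\le\Lambda$ for every class.

Under (C), take $G_-=0$ and choose $h_-$ so that $m_{h_-}(G_0,0)=(h_-(G_0)-h_-(0))/G_0$ tends to 0. This gives $V\ge\Lambda$. The same choice in (5) gives $r_v(G)\le v/G$, and the reverse inequality follows from $m_h\ge0$.

*Part (iii).* Here $\Lambda=\Lambda_h$. By concavity, $m_-\ge\sigma\,m_h(G_0,G_+)$, while $m_+\le m_h(G_0,G_+)$. The bracket in (4) is therefore at most $(1-\sigma)m_h(G_0,G_+)$, and $V\le(1-\sigma)\Lambda$ follows as in part (ii).

For the lower bound, let $(G,G')$ maximize $f_h$ and put $\tau=2^{-k}$. In (4), take $h_+=h$, $h_-=\sigma h$ and $(G_-,G_0,G_+)=(\tau G,G,G')$. The prefactor is $(1-\lambda)(1-\tau)G/(1-\lambda\tau)$, and $m_+=\Lambda/((1-\lambda)G)$. Hence
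$$V\ge\frac{(1-\tau)\Lambda-\sigma(1-\lambda)(1-\tau G)\big(h(G)-h(\tau G)\big)}{1-\lambda\tau}.$$
Applying (9) $k$ times gives $h(G)-h(\tau G)\le2k\Lambda/(1-G)$. Since $G\le\lambda$, the numerator is at least $(1-\tau-2k\sigma)\Lambda$. If this is nonnegative, the claim follows because the denominator is at most 1. Otherwise it follows from $V\ge0$. ∎

## Appendix D. Proof of Proposition 1

By concavity, $h(G')-h(G)\le(1-\lambda)(h(G')-h(0))$. Therefore
$$f_h(G,G')\le\tfrac14(1-G')\big(h(G')-h(0)\big). \tag{10}$$

*Parts (i) and (ii).* Condition (C) holds, so $V=\Lambda$, and (10) gives $\Lambda\le1/4$. For a delay curve $\delta$ as in (ii) and $0<\kappa\le1$, let
$$h_\kappa(G)=-\frac{\max\{\delta(G)-\delta(\kappa),0\}}{\delta(0)-\delta(\kappa)}.$$
This function belongs to both classes, and $h_\kappa(\kappa)=0$. As $\kappa\to0$, we have $h_\kappa(\kappa/2)\to-1/2$, because $\delta'(0)$ is finite and negative. So $f_{h_\kappa}(\kappa/2,\kappa)\to1/4$.

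Now let $r$ be an optimal closed-loop rule for Example 1, and let $0<G\le1/2$. Taking $h\equiv0$ and $G'=0$ in (7) gives $Gr(G)\le1/4$. Taking $h_\kappa$ with $\delta(g)=1-g$ and $G'=\kappa=2G$ gives $(1-2G)/2-Gr(G)\le1/4$.

*Part (iii).* With $w=G'/\eta$ and $z=\sqrt\lambda$,
$$f_h(G,G')=\frac{s(1-G')\,\lambda(1-\lambda)}{1+\lambda+\lambda w+1/w}\le\frac{\lambda(1-\lambda)}{(1+\sqrt\lambda)^2}=\frac{z^2(1-z)}{1+z}.$$
The bound is approached by taking $s=1$, $w=1/z$ and $\eta\to0$. The right side is largest when $z^2+z=1$, that is, at $z=(\sqrt5-1)/2$. Its value there is $z^5=(5\sqrt5-11)/2$. Condition (C) gives $V=\Lambda$.

*Part (iv).* We have $f_h=s\lambda(1-\lambda)G'(1-G')$, so $\Lambda=1/16$. Also $m_h(G,G')=s(1-G')$. With $d=G_+-G_-$, the prefactor in (4) is at most $d/4$, and the bracket is at most
$$(1-G_+)-\sigma(1-G_-)\le1-\sigma-d.$$
Hence $V\le(1-\sigma)^2/16$. Equality holds at $(G_-,G_0,G_+)=\big(0,\frac{1-\sigma}4,\frac{1-\sigma}2\big)$. The rule displayed in Sec. IV-B is obtained by minimizing $\sigma(1-G)+\sigma y+V/y$ over $y=G-G'\in(0,G]$. ∎

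## Appendix E. Proof of Theorem 3

We evaluate (7) for a constant $r$. If $G'\le G$, then $\Delta_h(G,G',r)\le\max\{r,0\}$. By (C), the supremum over $h$ of $\Delta_h(1,0,r)=r-(h(1)-h(0))$ is $r$. If $G'>G$, concavity gives $\Delta_h(G,G',r)\le\Delta_h(0,G'-G,r)$. The worst-case loss is therefore
$$\max\Big\{r,\ \sup_{h\in\mathcal H,\ 0\le g\le1}\big[(1-g)(h(g)-h(0))-rg\big]\Big\}. \tag{11}$$
If (11) is at most $v$, then $r\le v$, so $(1-g)(h(g)-h(0))\le(1+g)v$ for all $h$ and $g$. Thus $v\ge T$. When $T$ is finite, $r=T$ makes (11) equal to $T$.

To compare $T$ with $V=\Lambda$, fix $h$ and $G<G'$. Put $f=f_h(G,G')$, $H=h(G')-h(0)$ and $\gamma=\sqrt2-1$.

*Case 1: $G'\le\gamma$.* By (10),
$$T\ge\frac{(1-G')H}{1+G'}\ge\frac{4f}{\sqrt2}\ge(48-32\sqrt2)f.$$

*Case 2: $G'>\gamma$.* Concavity gives $h(\gamma)-h(0)\ge\gamma H/G'$, so
$$T\ge\frac{\gamma(1-\gamma)}{1+\gamma}\cdot\frac H{G'}=(3-2\sqrt2)\frac H{G'}.$$
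By (10) and $G'(1-G')\le1/4$, we have $f\le H/(16G')$. Hence $T\ge(48-32\sqrt2)f$.

Taking the supremum over $f$ proves the inequality. In Example 3 with $\sigma=0$, we have $T=\max_g g(1-g)/(1+g)=3-2\sqrt2$ and $V=1/16$, so equality holds.

For the class $\{s\ln\frac{G+\eta}{1+\eta}:0<s\le1\}$, we have $f_h\le\lambda\ln(1/\lambda)\le1/e$. Taking $g=1/2$ gives $T\ge\frac13\ln(1+\frac1{2\eta})$. So $T/V\to\infty$ as $\eta\to0$.

The remaining entries of Table I follow from (11), with $r=0$ for the first column. In Example 1, use $h_\kappa$ with $g=\kappa\to0$. In Example 2, use $s=1$ and $g=\sqrt\eta\to0$. ∎

## Appendix F. Proof of Theorem 4

Fix $h\in\mathcal H$ and $0<G<G'\le1$. Put $B=h-h(0)$ and
$$J=G\,B(G)-\int_0^GB,\qquad v=f_h(G,G')-(1-\lambda)J.$$
We first show that, if $v>0$, no policy can guarantee an expected average loss below $v$.

Define $\beta$ by $\beta G+\int_0^GB=v$, and let
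$$w_1(g)=(1-g)B(g)-\beta g,\qquad w_2(g)=-\beta g-\int_0^gB.$$
Both functions are concave, because $B$ is concave and nondecreasing. By the choice of $\beta$, we have $w_2(0)-w_2(G)=v$. Since $GB(G)+\beta G=v+J$, we also have
$$w_1(G')-w_1(G)=\frac{f_h(G,G')}{\lambda}-\Big(\frac1\lambda-1\Big)(v+J)=v.$$

For $0<\epsilon<1$, consider two environments with identical users:

- $E_1$ has congestion function $h$ and cost $c_1(x)=(\beta-h(0))x+\epsilon x^2$.
- $E_2$ has congestion function $\epsilon h\in\mathcal H$ and cost $c_2(x)=c_1(x)+(1-\epsilon)\int_0^xh$.

Both costs satisfy (A2). Under any closed-loop rule $r$, all users choose the same reduction $g$. It is determined by the first-order condition on
$$r(g)-h(g)-c_1'(g)=r(g)-\epsilon h(g)-c_2'(g).$$
The equilibrium is therefore the same in $E_1$ and $E_2$. By induction over days, the whole history of a policy has the same law in both. Let $\bar g$ be the common expected average of the daily aggregates.

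The welfare of the constant allocation $g$ is $h(0)+w_1(g)+O(\epsilon)$ in $E_1$ and $w_2(g)+O(\epsilon)$ in $E_2$, uniformly in $g$. By Jensen's inequality, the expected average losses in $E_1$ and $E_2$ are at least
$$w_1(G')-w_1(\bar g)-O(\epsilon)\qquad\text{and}\qquad w_2(0)-w_2(\bar g)-O(\epsilon),$$
respectively. If $\bar g\le G$, then concavity and $w_1(G')>w_1(G)$ give $w_1(\bar g)\le w_1(G)$. If $\bar g\ge G$, then concavity and $w_2(0)>w_2(G)$ give $w_2(\bar g)\le w_2(G)$. So one of the two losses is at least $v-O(\epsilon)$, and letting $\epsilon\to0$ proves the claim.

It remains to choose $h$, $G$ and $G'$. In Examples 1 and 2, the choices made in Appendix D have $f_h\to\Lambda$ and $G\to0$. Since $0\le J\le GB(G)\le G$, they give $v\to\Lambda$.

For a general class, take a nonconstant $h\in\mathcal H$ and a maximizer $(G,G')$ of $f_h$. By concavity and (9), for almost every $g\in(0,1)$,
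$$gB'(g)\le2\big(B(g)-B(g/2)\big)\le\frac{4\Lambda_h}{1-g}.$$
Lemma 3 gives $G\le\lambda^2\le1/4$, and convexity gives $-\ln(1-y)\le4y\ln\frac43$ on $[0,1/4]$. Integrating by parts, we obtain
$$J=\int_0^G gB'(g)\,dg\le-4\Lambda_h\ln(1-G)\le16\,\lambda^2\Lambda_h\ln\tfrac43 .$$
Since $\lambda^2(1-\lambda)\le1/8$ for $\lambda\le1/2$, it follows that $v\ge(1-2\ln\frac43)\Lambda_h$. Taking the supremum over $h$ completes the proof. ∎
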